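\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{{\mathbb R}}
\newcommand{\IL}{{\mathbb L}}
\newcommand{\aA}{{\cal A}}
\newcommand{\DD}{{\cal D}}
\newcommand{\GG}{{\cal G}}
\newcommand{\HH}{{\cal H}}
\newcommand{\KK}{{\cal K}}
\newcommand{\MM}{{\cal M}}
\newcommand{\OO}{{\cal O}}
\newcommand{\PP}{{\cal P}}
\newcommand{\RR}{{\cal R}}
\newcommand{\sS}{{\cal S}}
\newcommand{\UU}{{\cal U}}
\newcommand{\VV}{{\cal V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathop{\rm diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

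\begin{document}
\title{Ensemble control for the Burgers equation:\\ total positivity and independence of viscosities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the viscous Burgers equation on an interval, with the Dirichlet condition, when one and the same force acts on a whole family of solutions. For a fixed viscosity, we describe all the continuous transformations of a compact set of initial states that can be approximated by time-$T$ maps. In the Hopf--Cole variables, they are exactly those induced by totally non-negative kernels. Two Fourier modes and any prescribed time suffice to obtain all of them. In contrast, different viscosities can be controlled independently. If $\hat u(\nu)$ depends continuously on a viscosity~$\nu$ ranging over a compact subset of $(0,\infty)$, then a single two-mode control brings every solution with viscosity~$\nu$ close to~$\hat u(\nu)$, for all~$\nu$ at once. We prove the same results for gradient solutions in a cube of dimension $d\ge2$, with $2^d+d-1$ modes and with positivity in place of total positivity. Finally, we show that, at regular points, finite-dimensional functionals of the family can be prescribed exactly.
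\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}
\label{s0}
Agrachev and Sarychev~\cite{AS05,AS06} discovered that the nonlinearity of the Navier--Stokes system spreads the action of a few controlled Fourier modes over the entire phase space. Their method now applies to many equations, with additive~\cite{GHM,N} as well as multiplicative~\cite{DN,DPU,BP} controls. Shirikyan~\cite{S} worked it out in detail for the Burgers equation
\begin{equation}\label{burgers}
\p_tu-\nu\p_x^2u+u\,\p_xu=h(t,x)+\eta(t,x),\qquad u(t,0)=u(t,\pi)=0,
\end{equation}
where $h$ is given and the control~$\eta$ takes values in the span of $\sin x$ and~$\sin2x$. He proved that any $u_0\in L^2$ can be brought close to any $\hat u\in L^2$. Moreover, the control can be chosen to depend continuously on $(u_0,\hat u)$ in a compact set, and a finite-dimensional functional of the final state can be prescribed exactly at its regular points.

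In these results, the control is designed for one solution. It is natural to ask what it can do to all the others at the same time, that is, which \emph{transformations} of the phase space it can produce. The question arises when the initial state or the viscosity is unknown to the controller. It also arises for a random force, since the same realisation then drives all the solutions. This is the problem of ensemble controllability. It has been studied for the Bloch equations by Li and Khaneja~\cite{LK} and by Beauchard, Coron and Rouchon~\cite{BCR}, and for nonlinear ODEs by Agrachev, Baryshnikov and Sarychev~\cite{ABS,AS20}. For~\eqref{burgers}, not every transformation is possible, because the $L^1$ distance between two solutions cannot grow. We are not aware of an earlier description of the possible ones.

We give such a description. Let $\vp=\exp(-\frac1{2\nu}\int_0^xu)$ be the Hopf--Cole variable. Our results for~\eqref{burgers} are as follows; see Sections~\ref{s2.1} and~\ref{s3} for the precise statements.
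\begin{itemize}
\item Fix $\nu>0$. A continuous map defined on a compact subset of~$L^2$ is a uniform limit of time-$T$ maps if and only if, up to normalisation, it acts on~$\vp$ by a totally non-negative kernel. The answer does not depend on~$T$ or~$h$, and it is the same for two modes as for arbitrary forces.
\item In particular, a pair of distinct states $(u_1,u_2)$ can be steered approximately to $(\hat u_1,\hat u_2)$ if and only if there is a non-decreasing function $\theta:[0,\pi]\to[0,\pi]$ such that
$$
\int_0^x(\hat u_1-\hat u_2)=\int_{\theta(0)}^{\theta(x)}(u_1-u_2)\quad\mbox{for all $x\in[0,\pi]$}.
$$
For three solutions, there are obstructions that no pair detects.
\item Different viscosities are independent. A continuous map $\varPhi:(0,\infty)\times L^2\to L^2$ can be approximated on compact sets, by a control that depends neither on~$\nu$ nor on~$u_0$, as soon as each map $\varPhi(\nu,\cdot)$ can be approximated separately. For instance, let $\Lambda\subset(0,\infty)$ be compact and let $\hat u:\Lambda\to L^2$ be continuous. Then one control brings all the solutions close to~$\hat u(\nu)$, uniformly in $\nu\in\Lambda$ and $u_0\in L^2$.
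\item At regular points, finite-dimensional functionals of the whole family can be prescribed exactly. For a family with one member, this is the main theorem of~\cite{S}.
\end{itemize}
We treat simultaneously the gradient solutions of the Burgers system in a $d$-dimensional cube. For $d\ge2$, total positivity disappears, and the maximum principle for~$\vp$ is the only obstruction. Our proofs rely on the Hopf--Cole transformation and give no bound for the size of the control.

Let us indicate what is borrowed. The first step of the proof produces multiplications of~$\vp$ by~$e^{\psi(x)/\nu}$. It is the saturation argument of~\cite{AS05,S}, in the multiplicative form due to Duca and Nersesyan~\cite{DN}, which was applied to the heat equation by Duca, Pozzoli and Urbani~\cite{DPU}. Closed semigroups of reachable operators are used by Beauchard and Pozzoli~\cite{BP} for Schr\"odinger equations, and polynomial approximation in a parameter is a standard tool of ensemble control~\cite{LK}. The total positivity of one-dimensional diffusions is due to Karlin and McGregor~\cite{KM}. We also use the Loewner--Whitney factorisation of totally positive matrices~\cite{W,L}, which was applied to the embedding problem for Markov chains in~\cite{FS}. The fixed point argument of Section~\ref{s3} follows~\cite{S}.

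Two further steps make the description possible. First, potentials oscillating rapidly in~$x$ produce multipliers with an \emph{arbitrary} dependence on~$\nu$, up to a scalar factor that the Burgers equation does not see. Second, multipliers concentrated near finite sets turn the heat flow into a device that applies a prescribed matrix to the values of~$\vp$, in a prescribed time.

Section~\ref{s1} deals with the Cauchy problem and derives the obstruction. In Section~\ref{s2}, we prove that there is no other obstruction. Section~\ref{s3} concerns finite-dimensional functionals. The appendix contains two lemmas on matrices.

\subsection*{Notation}
We write $\Omega=[0,\pi]^d$ with $d\ge1$, $x=(x^1,\dots,x^d)$, $J_T=[0,T]$, and $L^2=L^2(\Omega)$. A \emph{cosine polynomial} is a polynomial in $\cos x^1,\dots,\cos x^d$.

\smallskip\noindent
$W$ is the Sobolev space $W^{1,2d}(\Omega)$. It is an algebra, compactly embedded in~$C(\Omega)$. Its strictly positive elements form an open set~$W_+$.

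\smallskip\noindent
$\IL=\{\nabla w:w\in W\}$ is endowed with the $L^{2d}$ norm, denoted by~$\|\cdot\|$. For $u\in\IL$, we write $\nabla^{-1}u$ for the potential of~$u$ that vanishes at the origin. If $d=1$, then $W=H^1$ and $\IL=L^2$.

\smallskip\noindent
$G$ is the span of the functions $\cos2x^l$, $1\le l\le d$, and $\prod_{l\in\sigma}\cos x^l$, $\sigma\subset\{1,\dots,d\}$ (including the constant~$1$). The control space is $E=\nabla G$. Its dimension is $2^d+d-1$, and for $d=1$ it is spanned by $\sin x$ and~$\sin2x$.

\smallskip\noindent
$C_0^\infty(J_T,E)$ is the space of smooth $E$-valued functions with support in~$(0,T)$.

\smallskip\noindent
$e^{t\Delta}$ is the Neumann heat semigroup in~$\Omega$, and $\Gamma_t(x,x')$ is its kernel.

\smallskip\noindent
For $X=(x_1,\dots,x_N)\in\Omega^N$, we denote by $\vp(X)$ the column vector with entries~$\vp(x_i)$. The maximum norm of a vector and the corresponding norm of a matrix are denoted by~$|\cdot|_\infty$, and $E_{ij}$ are the matrix units.

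\section{Cauchy problem}
\label{s1}
\subsection{Hopf--Cole representation}
We consider gradient solutions of the problem
\begin{equation}\label{B}
\p_tu-\nu\Delta u+(u\cdot\nabla)u=f,\qquad u\cdot n\big|_{\p\Omega}=0,\qquad u(0)=u_0,
\end{equation}
where $u_0\in\IL$, $f\in L^1(J_T,\IL)$, and $n$ is the outward normal. For $d=1$ and $f=h+\eta$, this is~\eqref{burgers}. Define maps $\HH_\nu:\IL\to W_+$ and $\UU_\nu:W_+\to\IL$ by
$$
\HH_\nu u=\exp\Bigl(-\frac{\nabla^{-1}u}{2\nu}\Bigr),\qquad \UU_\nu\vp=-2\nu\,\frac{\nabla\vp}{\vp}.
$$
They are continuous, jointly with~$\nu$. We have $\UU_\nu\HH_\nu u=u$, $\HH_\nu\UU_\nu\vp=\vp/\vp(0)$, and $\UU_\nu(c\vp)=\UU_\nu\vp$ for any number $c>0$.

For $V\in L^1(J_T,W)$ and $0\le s\le t\le T$, let $S_\nu^V(t,s)$ be the operator that takes $\vp(s)$ to~$\vp(t)$, where $\vp$ is a mild solution of
$$
\p_t\vp=\nu\Delta\vp+\nu^{-1}V\vp,\qquad \p_n\vp\big|_{\p\Omega}=0.
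$$

\begin{proposition}\label{p-lin}
Let $B$ be one of the spaces $L^2$, $C(\Omega)$, $W$, and let $U,V\in L^1(J_T,W)$.
\begin{itemize}
\item[\rm(a)] The norm of $S_\nu^V(t,s)$ in~$B$ is at most $\exp(C\nu^{-1}\int_s^t\|V\|_Wdr)$, and $S_\nu^V(t,s)\vp\in B$ depends continuously on $\nu,V,s,t$ and $\vp\in B$.
\item[\rm(b)] Set $t_k=s+k(t-s)/n$ and $U_k=\int_{t_{k-1}}^{t_k}U\,dr$. Then, as $n\to\infty$,
\begin{equation}\label{product}
e^{U_n/\nu}S_\nu^V(t_n,t_{n-1})\cdots e^{U_1/\nu}S_\nu^V(t_1,t_0)\vp\to S_\nu^{V+U}(t,s)\vp\quad\mbox{in $B$},
\end{equation}
uniformly for $(\nu,\vp)$ in compact subsets of $(0,\infty)\times B$.
\item[\rm(c)] If $\vp\ge0$ and $\rho=\nu^{-1}\int_s^t\|V\|_{L^\infty}dr$, then
$$
e^{-\rho}e^{\nu(t-s)\Delta}\vp\le S_\nu^V(t,s)\vp\le e^{\rho}e^{\nu(t-s)\Delta}\vp.
$$
\item[\rm(d)] For $s<t$, the operator $S_\nu^V(t,s):L^2\to W$ is bounded, locally uniformly in~$\nu$. The map $(\nu,\vp)\mapsto S_\nu^V(t,s)\vp$ is continuous from $(0,\infty)\times L^2$ to~$W$.
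\end{itemize}
\end{proposition}

\begin{proof}
By even reflection, $e^{t\Delta}$ is a convolution on a torus. Hence it is a strongly continuous contraction semigroup in~$B$, and its norm from~$L^\infty$ to~$W$ is at most $C(1+t^{-1/2})$. Assertion~(a) follows from the Duhamel formula and the Gronwall inequality.

To prove~(b), set $\vp(r)=S_\nu^{V+U}(r,s)\vp$. The partial products in~\eqref{product} are uniformly bounded by~(a), and
$$
\vp(t_k)=S_\nu^V(t_k,t_{k-1})\vp(t_{k-1})+\nu^{-1}\int_{t_{k-1}}^{t_k}S_\nu^V(t_k,r)U(r)\vp(r)\,dr.
$$
By telescoping, the difference between the two sides of~\eqref{product} is at most a constant times
$$
\sum_k\|U_k\|_W^2+\sum_k\int_{t_{k-1}}^{t_k}\bigl\|U(r)S_\nu^V(t_k,t_{k-1})\vp(t_{k-1})-S_\nu^V(t_k,r)U(r)\vp(r)\bigr\|_B\,dr.
$$
The first sum tends to zero. The integrand is bounded by $C\|U(r)\|_W$, and by~(a) it tends to zero for almost every~$r$, uniformly in~$(\nu,\vp)$. This proves~(b). Assertion~(c) follows from~(b) with $(V,U)$ replaced by~$(0,V)$.

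For~(d), let $\vp\in W$, $\vp(r)=S_\nu^V(r,s)\vp$, and $s'=(s+t)/2$. By~(c), $\|\vp(r)\|_{L^\infty}\le C\|\vp\|_{L^2}$ on $[s',t]$. The Duhamel formula gives
$$
\|\vp(r)\|_W\le C\|\vp\|_{L^2}\Bigl((r-s')^{-1/2}+\int_{s'}^r(r-r')^{-1/2}\|V(r')\|_W\,dr'\Bigr).
$$
The right-hand side is integrable over $r\in(s',t)$. Thus $\|\vp(r)\|_W\le C'\|\vp\|_{L^2}$ for some~$r$, and by~(a) a similar bound holds for $r=t$. Both claims now follow from~(a) and the density of~$W$ in~$L^2$.
\end{proof}

If $f=-2\nabla V$, the solution of~\eqref{B} at time~$T$ is
\begin{equation}\label{HC}
\RR_T^\nu(u_0,f)=\UU_\nu S_\nu^V(T,0)\HH_\nu u_0.
\end{equation}
The right-hand side is continuous in $(\nu,u_0,f)$ and does not depend on the choice of~$V$. If $\HH_\nu u_0$ and~$V$ are cosine polynomials, with coefficients smooth in time, then~\eqref{HC} is the classical Hopf--Cole formula. Such data are dense. For $d=1$, it follows that~\eqref{HC} gives the usual solution in $C(J_T,L^2)\cap L^2(J_T,H_0^1)$, since the latter also depends continuously on $(u_0,f)$; see~\cite[Section~1.1]{S}. For $d\ge2$, we take this continuous extension as the definition of the solution.

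\subsection{Positivity properties of the resolving operator}
A matrix is \emph{totally non-negative} if all its minors are non-negative, and \emph{totally positive} if they are all positive. We call a matrix \emph{admissible} if it is totally non-negative (when $d=1$) or has non-negative entries (when $d\ge2$).

\begin{definition}
A \emph{kernel} is a family $P=(P_x)_{x\in\Omega}$ of probability measures on~$\Omega$; no regularity in~$x$ is required. We write $P\vp(x)=\int\vp\,dP_x$. For $d\ge2$, every kernel is \emph{admissible}. For $d=1$, a kernel is \emph{admissible} if it is totally non-negative, which means that for any $k\ge1$ and $x_1<\dots<x_k$ the signed measure
$$
P_{x_1}\wedge\dots\wedge P_{x_k}=\sum_{\sigma\in S_k}\mathop{\rm sgn}(\sigma)\,P_{x_{\sigma(1)}}\otimes\dots\otimes P_{x_{\sigma(k)}}
$$
is non-negative on the set $\{x_1'<\dots<x_k'\}\subset\Omega^k$.
\end{definition}

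Let $\PP$ be the set of admissible kernels, with the topology of weak convergence of~$P_x$ for every~$x$. Non-negativity on an open subset of~$\Omega^k$ is preserved under weak limits. Hence $\PP$ is compact, by the Tychonoff theorem. For $d=1$, we have the composition formula (see~\cite{K})
\begin{equation}\label{CB}
\det\bigl[Pf_j(x_i)\bigr]_{i,j=1}^k=\int_{x_1'<\dots<x_k'}\det\bigl[f_j(x_i')\bigr]_{i,j=1}^k\,d(P_{x_1}\wedge\dots\wedge P_{x_k}).
\end{equation}

Kernels will be discretised as follows. Divide~$\Omega$ into $n^d$ equal cubes~$\Omega_j$, and let $\Xi_n=(x_j)$ be their centres, listed in increasing order if $d=1$. For $d=1$, let $b_j$ be the continuous function that is affine between consecutive centres, is constant on the two extreme half-cells, and satisfies $b_j(x_i)=\delta_{ij}$. As is well known, the matrices $[b_j(x_i')]$ with $x_1'<\dots<x_k'$ are totally non-negative. For $d\ge2$, let $b_j$ be the tensor products of these functions. Set
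$$
A^n(P)=\bigl[Pb_j(x_i)\bigr]_{i,j}.
$$
This is a stochastic matrix depending continuously and affinely on $P\in\PP$. It is admissible by~\eqref{CB}. If $\omega_\vp$ is the modulus of continuity of~$\vp$, then
\begin{equation}\label{discr}
\bigl|A^n(P)\vp(\Xi_n)-(P\vp)(\Xi_n)\bigr|_\infty\le\omega_\vp\bigl(\pi\sqrt d/n\bigr).
\end{equation}

\begin{definition}\label{d-adm}
Let $\DD\subset\IL$ be non-empty. A map $\varPhi:\DD\to\IL$ is \emph{$\nu$-admissible} if there are a kernel $P\in\PP$ and functions $g:\Omega\to(0,\infty)$ and $\kappa:\DD\to(0,\infty)$ such that
\begin{equation}\label{adm}
\kappa(u)\,\HH_\nu\varPhi(u)=g\,P\HH_\nu u\quad\mbox{on $\Omega$, for all $u\in\DD$}.
\end{equation}
\end{definition}

The function~$g$ is then bounded, and $\kappa(u)=g(0)P\HH_\nu u(0)$. Eliminating $g$ and~$\kappa$, we can rewrite the condition as
\begin{equation}\label{ratio}
\frac{\HH_\nu\varPhi(u)}{\HH_\nu\varPhi(v)}=\frac{P\HH_\nu v(0)}{P\HH_\nu u(0)}\cdot\frac{P\HH_\nu u}{P\HH_\nu v}\quad\mbox{for all $u,v\in\DD$}.
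\end{equation}

\begin{proposition}\label{p-nec}
The map $\RR_T^\nu(\cdot,f):\IL\to\IL$ is $\nu$-admissible for any $T>0$ and $f\in L^1(J_T,\IL)$. If a map $\varPhi:\DD\to\IL$ can be approximated by $\nu$-admissible maps on every finite subset of~$\DD$, then it is $\nu$-admissible.
\end{proposition}

\begin{proof}
Let $S=S_\nu^V(T,0)$. By Proposition~\ref{p-lin}(c), the relation $P\vp=S\vp/S1$ defines a kernel, and~\eqref{adm} holds with $g=S1$. It remains to check that $P\in\PP$ when $d=1$. The Karlin--McGregor theorem~\cite{KM}, applied to the reflected Brownian motion, states that $\det[\Gamma_t(x_i,x_j')]\ge0$ for any increasing sequences $(x_i)$ and~$(x_j')$. This property of continuous integral kernels is preserved under multiplication by positive functions of one variable and, by~\eqref{CB}, under composition. By~\eqref{product}, $S$ is a strong limit in~$C(\Omega)$ of products of heat operators and positive multipliers. Hence $P$ is a limit of admissible kernels.

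To prove the second assertion, choose a kernel for each finite subset of~$\DD$ and each accuracy. This gives a net in the compact space~$\PP$. Relation~\eqref{ratio} passes to the limit along a convergent subnet, because $P\HH_\nu u\ge\min\HH_\nu u>0$.
\end{proof}

\begin{remark}
For $d\ge2$, admissibility is just the maximum principle. Namely, $\varPhi$ is $\nu$-admissible if and only if there is $\kappa:\DD\to(0,\infty)$ such that, for all finite linear combinations,
$$
\sum_ka_k\HH_\nu u_k\ge0\quad\Longrightarrow\quad\sum_ka_k\kappa(u_k)\HH_\nu\varPhi(u_k)\ge0.
$$
Necessity is clear. Conversely, the value of the second sum at~$x$ is a positive linear functional of the first sum. Its domain contains a strictly positive function, so by the Krein extension theorem it is given by a positive measure $g(x)P_x$.
\end{remark}

\section{Simultaneous approximate controllability}
\label{s2}
\subsection{Formulation of the results and scheme of the proof}
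\label{s2.1}
From now on, we fix arbitrary $T>0$ and $h\in L^1(J_T,\IL)$, and set $H=-\frac12\nabla^{-1}h$. For a set $\DD\subset(0,\infty)\times\IL$, we write $\DD_\nu=\{u:(\nu,u)\in\DD\}$.

\begin{definition}
A continuous map $\varPhi:\DD\to\IL$ is \emph{attainable at time~$T$ by an $E$-valued control} if, for any compact set $\KK\subset\DD$ and any $\e>0$, there is $\eta\in C_0^\infty(J_T,E)$ such that
$$
\sup_{(\nu,u)\in\KK}\bigl\|\RR_T^\nu(u,h+\eta)-\varPhi(\nu,u)\bigr\|<\e.
$$
\end{definition}

The next theorem is the main result of the paper.

\begin{theorem}\label{t-main}
Suppose that either $\DD=\Lambda\times\IL$ for some $\Lambda\subset(0,\infty)$, or $\DD_\nu$ is non-empty for only finitely many~$\nu$. Then the following properties of a continuous map $\varPhi:\DD\to\IL$ are equivalent.
\begin{itemize}
\item[\rm(i)] $\varPhi$ is attainable at time~$T$ by an $E$-valued control.
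\item[\rm(ii)] For any~$\nu$, the map $\varPhi(\nu,\cdot)$ can be approximated on each finite subset of~$\DD_\nu$ by maps $\RR_{T'}^\nu(\cdot,f)$ with arbitrary $T'>0$ and $f\in L^1(J_{T'},\IL)$.
\item[\rm(iii)] For any~$\nu$ with $\DD_\nu\ne\varnothing$, the map $\varPhi(\nu,\cdot)$ is $\nu$-admissible.
\end{itemize}
\end{theorem}

Two consequences of this theorem are proved in Section~\ref{s2.6}.

\begin{theorem}\label{t-visc}
Let $\Lambda\subset(0,\infty)$ be compact and let $\hat u:\Lambda\to\IL$ be continuous. Then for any $\e>0$ there is $\eta\in C_0^\infty(J_T,E)$ such that
$$
\sup_{\nu\in\Lambda}\,\sup_{u_0\in\IL}\bigl\|\RR_T^\nu(u_0,h+\eta)-\hat u(\nu)\bigr\|<\e.
$$
\end{theorem}

\begin{theorem}\label{t-pair}
Let $\nu>0$ and $u_1,u_2,\hat u_1,\hat u_2\in\IL$, with $u_1\ne u_2$. Set $w=\nabla^{-1}(u_1-u_2)$ and $\hat w=\nabla^{-1}(\hat u_1-\hat u_2)$. The map $(\nu,u_i)\mapsto\hat u_i$ is attainable at time~$T$ by an $E$-valued control if and only if the following condition holds:
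\begin{itemize}
\item for $d=1$, there is a non-decreasing, possibly discontinuous, function $\theta:\Omega\to\Omega$ such that $\hat w-w\circ\theta$ is constant;
\item for $d\ge2$, we have $\max\hat w-\min\hat w\le\max w-\min w$.
\end{itemize}
\end{theorem}

In Section~\ref{s3}, we shall need controls that depend continuously on a parameter~$y$ known to the controller. We therefore fix a compact metric space~$Y$ and a compact set $\Lambda\subset(0,\infty)$, write $Z=Y\times\Lambda$ and $z=(y,\nu)$, and prove the following version of the implication (iii)$\Rightarrow$(i).

\begin{theorem}\label{t-unif}
Let $\varPhi:Z\times\IL\to\IL$ be a continuous map such that $\varPhi(y,\nu,\cdot)$ is $\nu$-admissible for all $(y,\nu)\in Z$. Then for any compact set $\KK\subset Z\times\IL$ and any $\e>0$ there is a continuous map $\varPsi:Y\to L^1(J_T,E)$, with range in $C_0^\infty(J_T,E)$, such that
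\begin{equation}\label{goal}
\sup_{(y,\nu,u)\in\KK}\bigl\|\RR_T^\nu(u,h+\varPsi(y))-\varPhi(y,\nu,u)\bigr\|<\e.
\end{equation}
\end{theorem}

\begin{proof}[Outline of the proof of Theorems~\ref{t-main} and~\ref{t-unif}]
The implication (i)$\Rightarrow$(ii) is trivial, and (ii)$\Rightarrow$(iii) is Proposition~\ref{p-nec}. The controls are constructed at the level of linear operators.

Let $\OO$ be the algebra of strongly continuous families $Q=(Q_z)_{z\in Z}$ of bounded operators in~$L^2$. We endow it with the seminorms $\sup\{\|Q_z\vp\|_{L^2}:z\in Z,\ \vp\in K\}$, where $K\subset L^2$ is compact. Multiplication in~$\OO$ is separately continuous, and it is jointly continuous on norm-bounded sets. For a norm-bounded sequence, it suffices to check the convergence, uniformly in~$z$, on a dense set of vectors~$\vp$. We identify a continuous function on $Z\times\Omega$ with the family of multiplications by it.

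For $0\le s<t\le T$, let $\aA(t,s)$ be the closure in~$\OO$ of the set of families
\begin{equation}\label{gen}
c(z)\,S_\nu^{H+V(y)}(t,s),\qquad V\in C\bigl(Y,L^1(J_T,G)\bigr),\quad c\in C(Z),\quad c>0.
\end{equation}
Here $V$ does not depend on~$\nu$. The factor~$c$ does, but it disappears when we apply~$\UU_\nu$. Concatenating the potentials and using the separate continuity, we see that
\begin{equation}\label{concat}
\aA(t,r)\,\aA(r,s)\subset\aA(t,s)\quad\mbox{for $s<r<t$}.
\end{equation}
The operations that can be performed without spending time form the set
$$
\GG=\{Q\in\OO:Q\,\aA(t,s)\subset\aA(t,s)\mbox{ for all }0\le s<t\le T\}.
$$
It is a closed semigroup containing the positive continuous functions of~$z$.

\medskip
\underline{\sl Step~1: Saturation}. We first pass from~$G$ to arbitrary potentials, and remove~$h$.

\begin{proposition}\label{p-sat}
We have $e^{\psi/\nu}\in\GG$ for any $\psi\in C(Y\times\Omega)$. Moreover, $e^{\nu(t-s)\Delta}\in\aA(t,s)$ for $0\le s<t\le T$.
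\end{proposition}

\underline{\sl Step~2: Separation of viscosities}. The multipliers of Step~1 depend on~$\nu$ in a rigid way. This rigidity is lost when one takes weak limits.

\begin{proposition}\label{p-sep}
Every continuous function $m:Z\times\Omega\to[0,\infty)$ belongs to~$\GG$.
\end{proposition}

\underline{\sl Step~3: Realisation of matrices}. Alternating the heat flow with concentrated multipliers, we obtain all the admissible matrices. This is the step where the case $d=1$ differs from the others.

\begin{proposition}\label{p-mat}
Let $A$ be a continuous function on~$Z$ whose values are admissible $n^d\times n^d$ matrices, and let $0<\tau<t\le T$. Then $\aA(t,0)$ contains the family
\begin{equation}\label{QA}
\vp\mapsto\sum_i\Bigl(A(z)\,(e^{\nu\tau\Delta}\vp)(\Xi_n)\Bigr)_i\,\mathbf 1_{\Omega_i}.
\end{equation}
\end{proposition}

\underline{\sl Step~4: Return to the Burgers equation}. Parabolic smoothing converts an approximation of~$\vp$ in~$L^2$ into an approximation of~$u$ in~$\IL$.

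\begin{proposition}\label{p-back}
Let $\KK\subset Z\times\IL$ be compact and let $\varPhi:\KK\to\IL$ be continuous. Suppose that there is $R\ge1$ with the following property. For any $\delta>0$ and all sufficiently large~$n$, there is a continuous function~$A$ on~$Z$, with values in the set of admissible matrices, such that
\begin{equation}\label{hyp}
\min_{R^{-1}\le\kappa\le R}\bigl|A(z)\,(\HH_\nu u)(\Xi_n)-\kappa\,(\HH_\nu\varPhi(z,u))(\Xi_n)\bigr|_\infty\le\delta\quad\mbox{for $(z,u)\in\KK$}.
\end{equation}
Then for any $\e>0$ there is a map~$\varPsi$ as in Theorem~\ref{t-unif} that satisfies~\eqref{goal}.
\end{proposition}

It then remains to obtain~\eqref{hyp} by discretising the kernels in~\eqref{adm}. These kernels need not depend continuously on~$z$, and we shall use an approximate selection theorem.
\end{proof}

\subsection{Saturation}
We prove Proposition~\ref{p-sat}. The following test will be used here and in the next subsection.

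\begin{lemma}\label{l-test}
Let $Q\in\OO$. Suppose that for each $t\in(0,T]$ there are uniformly bounded families $Q^\tau\in\OO$, $0<\tau<t$, such that $Q^\tau\to Q$ as $\tau\to0$ and $Q^\tau\aA(t-\tau,s)\subset\aA(t,s)$ for $s<t-\tau$. Then $Q\in\GG$.
\end{lemma}

\begin{proof}
For $c$ and~$V$ as in~\eqref{gen}, the family $Q^\tau c\,S_\nu^{H+V}(t-\tau,s)$ belongs to $\aA(t,s)$. By Proposition~\ref{p-lin}(a), it converges to $Q\,c\,S_\nu^{H+V}(t,s)$. It remains to take the closure.
\end{proof}

{\sl Step~1}. Let $\psi$ and~$\xi$ be cosine polynomials whose coefficients are continuous functions of~$y$. We claim that the families below are uniformly bounded and that (cf.~\cite{DN,DPU})
\begin{equation}\label{conj}
e^{-\xi/(\nu\sqrt\tau)}\,S_\nu^{H+\psi/\tau}(t,t-\tau)\,e^{\xi/(\nu\sqrt\tau)}\to e^{(\psi+|\nabla\xi|^2)/\nu}\quad\mbox{in $\OO$, as $\tau\to0$}.
\end{equation}
Indeed, after rescaling the time, the left-hand side takes $\chi(0)$ to~$\chi(1)$, where
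\begin{align*}
\p_r\chi&=\nu\tau\Delta\chi+\sqrt\tau\,(2\nabla\xi\cdot\nabla\chi+\chi\Delta\xi)\\
&\quad+\nu^{-1}\bigl(\psi+|\nabla\xi|^2+\tau H(t-\tau+\tau r)\bigr)\chi.
\end{align*}
Since $\p_n\xi=0$ on~$\p\Omega$, the function~$\chi$ satisfies the Neumann condition, and
$$
\int_\Omega(2\nabla\xi\cdot\nabla\chi+\chi\Delta\xi)\chi\,dx=\int_\Omega\mathop{\rm div}(\chi^2\nabla\xi)\,dx=0.
$$
If a source term~$F$ is added to the equation, the energy inequality therefore gives
$$
\|\chi(1)\|_{L^2}\le C\bigl(\|\chi(0)\|_{L^2}+\|F\|_{L^1(0,1;L^2)}\bigr),
$$
where $C$ does not depend on $\tau$ and~$z$. Let $\chi_0$ be smooth and supported in the interior of~$\Omega$. Then $e^{r(\psi+|\nabla\xi|^2)/\nu}\chi_0$ satisfies the boundary condition, and it satisfies the equation with a source term of size $O(\sqrt\tau+\int_{t-\tau}^t\|H\|_W\,dr)$. Such functions~$\chi_0$ are dense in~$L^2$, and~\eqref{conj} follows.

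\smallskip
{\sl Step~2}. Let $\VV$ be the set of functions $\zeta\in C(\Omega)$ such that $e^{a(y)\zeta/\nu}\in\GG$ for all $a\in C(Y)$. It is a vector space. By~\eqref{conj} with $\xi=0$, together with~\eqref{concat} and Lemma~\ref{l-test}, it contains~$G$.

Suppose that $\zeta_1,\zeta_2\in\VV$ are cosine polynomials and that $|\nabla\zeta_1|^2\in\VV$. For $a\in C(Y)$ and $\delta>0$, set $\xi=\delta^{-1}\zeta_1+\frac\delta2a\zeta_2$ and $\psi=0$. The two multipliers on the left-hand side of~\eqref{conj} belong to~$\GG$, so Lemma~\ref{l-test} gives $e^{|\nabla\xi|^2/\nu}\in\GG$. We multiply this function by $\exp(-\delta^{-2}|\nabla\zeta_1|^2/\nu)\in\GG$ and let $\delta\to0$. The conclusion is that $\nabla\zeta_1\cdot\nabla\zeta_2\in\VV$.

This rule applies to $\zeta_1=c_l:=\cos x^l$, because $|\nabla c_l|^2=1-c_l^2\in G$. For a monomial $c^\alpha=c_1^{\alpha_1}\cdots c_d^{\alpha_d}$ with $\alpha_l\ge1$, we have
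$$
\nabla c_l\cdot\nabla c^\alpha=\alpha_l\,(c^\alpha/c_l-c_l\,c^\alpha).
$$
Hence a monomial divisible by some~$c_l^2$ belongs to~$\VV$ as soon as all the monomials of lower degree do. The other monomials are in~$G$. By induction, $\VV$ contains all the cosine polynomials.

Finite sums of functions $a(y)c^\alpha$ are dense in $C(Y\times\Omega)$. This proves the first assertion of Proposition~\ref{p-sat}. The second follows from the first, \eqref{concat}, and~\eqref{product} with $V=H$ and $U=-H$.\qed

\subsection{Separation of viscosities}
We prove Proposition~\ref{p-sep}.

\smallskip
{\sl Step~1}. Let $\psi(y,x,\sigma)$ be a continuous function on $Y\times\Omega\times(\R/\mathbb Z)$. We claim that $\GG$ contains
\begin{equation}\label{mbar}
\bar m(z,x)=\int_0^1e^{\psi(y,x,\sigma)/\nu}\,d\sigma.
\end{equation}
By Proposition~\ref{p-sat}, the functions $m_k(z,x)=\exp(\psi(y,x,kx^1)/\nu)$ belong to~$\GG$. They are uniformly bounded. By periodic averaging, for $\vp\in L^2$ each Fourier coefficient of $(m_k-\bar m)\vp$ tends to zero as $k\to\infty$, uniformly in~$z$. Hence, for any $\tau>0$,
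$$
e^{\nu\tau\Delta}m_k\to Q^\tau:=e^{\nu\tau\Delta}\bar m\quad\mbox{in $\OO$}.
$$
The left-hand side maps $\aA(t-\tau,s)$ into $\aA(t,s)$, and therefore so does~$Q^\tau$. Since $Q^\tau\to\bar m$ as $\tau\to0$, the claim follows from Lemma~\ref{l-test}.

\smallskip
{\sl Step~2}. Let $a_0,\dots,a_N$ be positive continuous functions on $Y\times\Omega$ whose sum is~$1$. Then
\begin{equation}\label{mix}
\sum_{j=0}^Na_j(y,x)\,e^{j/\nu}\in\GG.
\end{equation}
Indeed, divide $[0,1)$ into consecutive intervals of lengths $a_0(y,x),\dots,a_N(y,x)$, and set $\psi(y,x,\sigma)=j$ on the interval with index~$j$. The convolution of~$\psi$, in $\sigma\in\R/\mathbb Z$, with a mollifier of width~$\delta$ is continuous in all the variables. It takes values in $[0,N]$ and differs from~$\psi$ on a set of~$\sigma$ of measure $O(N\delta)$. The corresponding functions~\eqref{mbar} converge uniformly to the sum in~\eqref{mix} as $\delta\to0$.

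\smallskip
{\sl Step~3}. Since $\GG$ is closed, we may assume that $m>0$. The function
$$
q(\nu)=\frac{e^{1/\nu}}{1+e^{1/\nu}}
$$
maps~$\Lambda$ homeomorphically onto a compact subset of $(\frac12,1)$. Applying the Tietze theorem to $\log m$, we find a positive continuous function~$M$ on $Y\times[0,1]\times\Omega$ such that
$$
M(y,q(\nu),x)=m(y,\nu,x),\qquad M(y,\tfrac12,x)=1.
$$
Its Bernstein polynomials
$$
M_N(y,q,x)=\sum_{j=0}^N\binom NjM(y,j/N,x)\,q^j(1-q)^{N-j}
$$
converge to~$M$ uniformly. Set
$$
a_j(y,x)=2^{-N}\binom Nj\frac{M(y,j/N,x)}{M_N(y,\frac12,x)}.
$$
These functions are positive, their sum is~$1$, and
$$
\Bigl(\frac2{1+e^{1/\nu}}\Bigr)^N\sum_{j=0}^Na_j(y,x)\,e^{j/\nu}=\frac{M_N(y,q(\nu),x)}{M_N(y,\frac12,x)}.
$$
The first factor depends only on~$\nu$, so the left-hand side belongs to~$\GG$ by~\eqref{mix}. The right-hand side converges uniformly to~$m$ as $N\to\infty$.\qed

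\subsection{Realisation of matrices}
We prove Proposition~\ref{p-mat}. A \emph{configuration} is a finite sequence of distinct interior points of~$\Omega$. For two configurations, write $\Gamma_t(X',X)=[\Gamma_t(x_i',x_j)]$. Given $\vartheta>0$, consider the matrix functions on~$Z$ of the form
\begin{equation}\label{chain}
D_L\,\Gamma_{\nu\tau_L}(X_L,X_{L-1})\,D_{L-1}\cdots D_1\,\Gamma_{\nu\tau_1}(X_1,X_0)\,D_0.
\end{equation}
Here $X_0=X,X_1,\dots,X_L=X'$ are configurations of arbitrary sizes, the numbers $\tau_l>0$ have sum~$\vartheta$, and $D_l$ are diagonal matrices whose diagonal entries are positive continuous functions of~$z$. Let $\MM_\vartheta(X',X)$ be the uniform closure of the set of these functions, and let
$$
\MM(X',X)=\bigcap_{\vartheta>0}\MM_\vartheta(X',X).
$$
Clearly, $\MM_{\vartheta'}(X'',X')\MM_\vartheta(X',X)\subset\MM_{\vartheta+\vartheta'}(X'',X)$. Thus the sets~$\MM$ are closed and stable under composition.

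\smallskip
{\sl Step~1: nearest points}. For interior points $x$ and~$x'$, the method of images gives
\begin{equation}\label{asym}
\Gamma_t(x,x')=(4\pi t)^{-d/2}e^{-|x-x'|^2/4t}\bigl(1+O(e^{-\gamma/t})\bigr)\quad\mbox{as $t\to0$},
\end{equation}
where $\gamma=\gamma(x,x')>0$. Let $\Pi(X',X)$ be the stochastic matrix whose $i$-th row is the uniform distribution on the points of~$X$ nearest to~$x_i'$. Divide each row of $\Gamma_{\nu\tau}(X',X)$ by its sum. By~\eqref{asym}, the result is an element of $\MM_\tau(X',X)$ of the form
\begin{equation}\label{near}
\Pi(X',X)+O(e^{-\gamma'/\tau}),
\end{equation}
uniformly in $\nu\in\Lambda$, with some $\gamma'>0$.

Take $X'=X$ and $\tau=\vartheta/L$, and raise~\eqref{near} to the power~$L$. Since $\Pi(X,X)=\Id$ and $Le^{-\gamma'L/\vartheta}\to0$ as $L\to\infty$, we obtain $\Id\in\MM_\vartheta(X,X)$ for every~$\vartheta$. In other words, a vector can be stored for any length of time. Composing~\eqref{near} with $\Id\in\MM_{\vartheta-\tau}(X,X)$ and letting $\tau\to0$, we get
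$$
\Pi(X',X)\in\MM(X',X).
$$
It also follows that $\MM(X,X)$ contains all the continuous non-negative diagonal matrix functions.

In the next two steps, we prove that $A\in\MM(X,X)$ for $X=\Xi_n$.

\smallskip
{\sl Step~2: the case $d=1$}. Let $|i-j|=1$, and let $X'$ be obtained from~$X$ by moving~$x_i$ to $(x_i+x_j)/2$. Then $\Pi(X,X')=\Id$. The matrix $\Pi(X',X)$ differs from the identity only in its $i$-th row, which has the entry~$\frac12$ in the columns $i$ and~$j$. Composing these two matrices and doubling the $i$-th row, we see that $\Id+E_{ij}\in\MM(X,X)$. Conjugation by a diagonal matrix gives
$$
\Id+a(z)E_{ij}\in\MM(X,X)\quad\mbox{for any positive $a\in C(Z)$}.
$$
By the factorisation theorem recalled in Section~\ref{s4.1}, $\MM(X,X)$ contains all the continuous functions with totally positive values. By Lemma~\ref{l-whitney}, $A$ is a uniform limit of such functions.

\smallskip
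{\sl Step~3: the case $d\ge2$}. Set $N=n^d$. We use two configurations of $N^2$ points, labelled by pairs~$(i,j)$. In~$X'$, the point $x_{ij}'$ is close to~$x_j$. In~$X''$, the points $x_{i1}'',\dots,x_{iN}''$ lie on a small sphere centred at~$x_i$. Then
$$
\bigl(\Pi(X',X)v\bigr)_{ij}=v_j,\qquad\bigl(\Pi(X,X'')w\bigr)_i=\frac1N\sum_jw_{ij}.
$$
Since $d\ge2$, the space of labelled configurations of $N^2$ points is path-connected. Join $X'$ to~$X''$ by a path, and subdivide it so finely that the matrix~$\Pi$ of any two consecutive configurations is the identity. This shows that $\Id\in\MM(X'',X')$. If $D$ is the diagonal matrix with entries $NA_{ij}(z)$, then
$$
A=\Pi(X,X'')\cdot\Id\cdot D\cdot\Pi(X',X)\in\MM(X,X).
$$

{\sl Step~4: from matrices to operators}. Let $0<\tau'<t-\tau$ and $\vartheta=t-\tau-\tau'$. We claim that, for any $B\in\MM_\vartheta(X,X)$, the family
\begin{equation}\label{QB}
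\vp\mapsto\sum_i\Bigl(B(z)\,(e^{\nu\tau\Delta}\vp)(X)\Bigr)_i\,\Gamma_{\nu\tau'}(\cdot,x_i)
\end{equation}
belongs to $\aA(t,0)$. It suffices to consider~$B$ of the form~\eqref{chain}. Let $\rho_\delta\ge0$ be a mollifier, and set $m_l(z,x)=\sum_j(D_l(z))_{jj}\,\rho_\delta(x-x_{l,j})$, where $X_l=(x_{l,j})_j$. By Propositions~\ref{p-sat} and~\ref{p-sep} and by~\eqref{concat},
$$
e^{\nu\tau'\Delta}\,m_L\,e^{\nu\tau_L\Delta}\cdots m_1\,e^{\nu\tau_1\Delta}\,m_0\,e^{\nu\tau\Delta}\in\aA(t,0).
$$
All the heat kernels in this product are uniformly continuous. Hence, as $\delta\to0$, its integral kernel converges to that of~\eqref{QB}, uniformly on $Z\times\Omega\times\Omega$. This proves the claim.

Now take $B=A$, and multiply~\eqref{QB} on the left by $(\sum_j\Gamma_{\nu\tau'}(\cdot,x_j))^{-1}\in\GG$. The functions $\Gamma_s(\cdot,x_i)/\sum_j\Gamma_s(\cdot,x_j)$ take values in $[0,1]$. By~\eqref{asym}, they converge to~$\mathbf 1_{\Omega_i}$ almost everywhere, and hence in~$L^2$, as $s\to0$. Letting $\tau'\to0$, we obtain~\eqref{QA}.\qed

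\subsection{Completion of the proof of Theorems~\ref{t-main} and~\ref{t-unif}}

\begin{proof}[Proof of Proposition~\ref{p-back}]
The functions $\psi=\kappa\,\HH_\nu\varPhi(z,u)$, with $(z,u)\in\KK$ and $R^{-1}\le\kappa\le R$, form a compact subset of~$W_+$. Choose $r>0$ such that, for all these~$\psi$ and all $\nu\in\Lambda$,
$$
\|\chi-\psi\|_W<2r\quad\Longrightarrow\quad\chi\in W_+,\quad\|\UU_\nu\chi-\UU_\nu\psi\|<\e/2.
$$
By Proposition~\ref{p-lin}(a), there is $t\in(0,T)$ such that $\|S_\nu^H(T,t)\psi-\psi\|_W<r$ for the same $\psi$ and~$\nu$. Let $C$ be a bound for the norms of $S_\nu^H(T,t):L^2\to W$, $\nu\in\Lambda$.

Take $\delta$, $n$, and~$A$ as in the hypothesis, and let $Q$ be the family~\eqref{QA}. For $(z,u)\in\KK$, set $\vp=\HH_\nu u$, and let $\psi$ correspond to a minimising~$\kappa$ in~\eqref{hyp}. Then
$$
\|Q_z\vp-\psi\|_{L^\infty}\le\delta+\omega_\psi\bigl(\pi\sqrt d/n\bigr)+|A(z)|_\infty\,\|e^{\nu\tau\Delta}\vp-\vp\|_{L^\infty}.
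$$
We choose $\delta$ small, then $n$ large, and then $\tau$ small, so that $\|Q_z\vp-\psi\|_{L^2}\le r/(2C)$ for all $(z,u)\in\KK$. By Proposition~\ref{p-mat}, $Q\in\aA(t,0)$. Hence there are $c$ and~$V$ as in~\eqref{gen} such that
$$
\bigl\|c(z)S_\nu^{H+V(y)}(t,0)\vp-\psi\bigr\|_{L^2}<r/C.
$$
Set $V(y)=0$ on $(t,T]$. Then $\chi=c(z)S_\nu^{H+V(y)}(T,0)\vp$ satisfies $\|\chi-\psi\|_W<2r$. Moreover, $\UU_\nu\psi=\varPhi(z,u)$, and by~\eqref{HC} we have $\UU_\nu\chi=\RR_T^\nu(u,h-2\nabla V(y))$. Thus, for $\varPsi=-2\nabla V$, the left-hand side of~\eqref{goal} is at most~$\e/2$.

Finally, we cut $\varPsi(y)$ off near the endpoints of~$J_T$ and mollify it in time. These linear operations converge to the identity uniformly on the compact set $\varPsi(Y)\subset L^1(J_T,E)$. Since $\RR_T^\nu$ is continuous, \eqref{goal} is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-unif}]
Set $g_z=\HH_\nu\varPhi(z,0)$, and let $\PP(z)$ be the set of kernels $P\in\PP$ such that
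\begin{equation}\label{Pz}
P\HH_\nu u(0)\cdot\HH_\nu\varPhi(z,u)=g_z\,P\HH_\nu u\quad\mbox{for all $u\in\IL$}.
\end{equation}
This set is non-empty, by~\eqref{ratio} with $v=0$. The continuity of~$\varPhi$ implies that $\{(z,P):P\in\PP(z)\}$ is closed in $Z\times\PP$, and hence compact.

\smallskip
{\sl Step~1}. We claim that $\PP(z)$ is convex. Let $P,P'\in\PP(z)$. Every $\vp\in W_+$ is a multiple of some~$\HH_\nu u$, so that $P\vp/P\vp(0)=P'\vp/P'\vp(0)$. Applying this to $\vp$ and to $\vp+1$, we get
$$
\frac{P\vp-P\vp(0)}{P\vp(0)+a}=\frac{P'\vp-P'\vp(0)}{P'\vp(0)+a}\quad\mbox{for $a=0$ and $a=1$}.
$$
If $P\vp$ is not constant, these two relations give $P\vp(0)=P'\vp(0)$, whence $P\vp=P'\vp$. The functions $\vp\in W_+$ for which $P\vp$ is not constant form an open subset of~$W$. If it is non-empty, then $P=P'$ by linearity and density, and $\PP(z)$ is a point. If it is empty, then $P_x$ does not depend on~$x$, and $\varPhi(z,\cdot)$ is constant by~\eqref{Pz}. In this case, $\PP(z)$ consists of all the kernels independent of~$x$. They are admissible and form a convex set.

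\smallskip
{\sl Step~2}. For each~$n$, the set $\sS=\{(z,A^n(P)):P\in\PP(z)\}$ satisfies the hypotheses of Lemma~\ref{l-select}. Given $\delta'>0$, we obtain a continuous function~$B$ on~$Z$, with admissible values, that has the following property. For any~$z$, there are $z'=(y',\nu')$ and $P\in\PP(z')$ such that
$$
d_Z(z,z')\le\delta',\qquad|B(z)-A^n(P)|_\infty\le\delta'.
$$
The matrix $A(z)=\diag(g_z(\Xi_n))B(z)$ is admissible. Let $\KK_0$ be the projection of~$\KK$ to~$\IL$. The functions $g_z(x)$, $\HH_\nu u(x)$, and $\HH_\nu\varPhi(z,u)(x)$ are bounded and uniformly continuous on $Z\times\KK_0\times\Omega$. Using~\eqref{discr}, and then~\eqref{Pz} at the point~$z'$, we find that
\begin{align*}
A(z)(\HH_\nu u)(\Xi_n)&=(g_{z'}P\HH_{\nu'}u)(\Xi_n)+o(1)\\
&=\kappa\,(\HH_\nu\varPhi(z,u))(\Xi_n)+o(1),\qquad\kappa=P\HH_{\nu'}u(0).
\end{align*}
Here $o(1)$ tends to zero in the norm~$|\cdot|_\infty$ as $\delta'+n^{-1}\to0$, uniformly on~$\KK$. The number~$\kappa$ lies between the minimum and the maximum of $\HH_\nu u(x)$ on $\Lambda\times\KK_0\times\Omega$. Thus~\eqref{hyp} holds, and Proposition~\ref{p-back} applies.
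\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Only (iii)$\Rightarrow$(i) remains to be proved. Let $\KK\subset\DD$ be compact. We take for~$Y$ a single point and for the compact set of viscosities the projection of~$\KK$ to $(0,\infty)$. If $\DD$ is a product with~$\IL$, the result is contained in Theorem~\ref{t-unif}. In the other case, $Z$ is finite. For each~$\nu$, take $P$, $g$, and~$\kappa$ from~\eqref{adm}, and set $A(\nu)=\diag(g(\Xi_n))A^n(P)$. The function~$g$ is bounded, and $\kappa(u)=g(0)P\HH_\nu u(0)$ is positive and continuous. Hence~\eqref{hyp} follows from~\eqref{discr}, and Proposition~\ref{p-back} applies.
\end{proof}

\subsection{Applications}
\label{s2.6}

\begin{proof}[Proof of Theorem~\ref{t-visc}]
We set $\eta=0$ on $[0,T/2]$. Let us show that the states $\RR_{T/2}^\nu(u_0,h)$, with $\nu\in\Lambda$ and $u_0\in\IL$, lie in a compact set $\KK_0\subset\IL$. Let $\vp_0$ be the multiple of $\HH_\nu u_0$ whose integral is~$1$, and let $\vp(t)=S_\nu^H(t,0)\vp_0$. By Proposition~\ref{p-lin}(c), we have $C^{-1}\le\vp(t)\le C$ for $T/6\le t\le T/2$, where $C$ does not depend on $\nu$ and~$u_0$. By assertion~(d), the functions $\vp(T/3)$ form a bounded set in~$W$, and hence a relatively compact set in~$L^2$. By~(d) again, the functions $\vp(T/2)$ form a relatively compact set in~$W$. Its closure lies in~$W_+$, and the existence of~$\KK_0$ follows.

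A constant map is $\nu$-admissible, since one can take any kernel independent of~$x$. It remains to apply Theorem~\ref{t-main} on the interval $[T/2,T]$ to the map $\varPhi(\nu,u)=\hat u(\nu)$, defined on $\Lambda\times\IL$, and to the compact set $\Lambda\times\KK_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-pair}]
In both cases, the condition means that $\hat w-w\circ\theta$ is constant for some map $\theta:\Omega\to\Omega$, which must be non-decreasing if $d=1$. If it holds, then the kernel $P_x=\delta_{\theta(x)}$ is admissible and satisfies~\eqref{ratio}. Attainability follows from Theorem~\ref{t-main}.

Conversely, suppose that~\eqref{ratio} holds with $P\in\PP$. The kernel defined by $\widetilde P\vp=P(\vp\,\HH_\nu u_2)/P\HH_\nu u_2$ is also admissible. With $r=e^{-w/2\nu}$, relation~\eqref{ratio} says that $e^{-\hat w/2\nu}$ is a constant multiple of~$\widetilde Pr$. Thus, we need to find~$\theta$ such that $\widetilde Pr=r\circ\theta$. For $d\ge2$, this is possible because $\widetilde Pr(x)\in[\min r,\max r]=r(\Omega)$.

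Let $d=1$. Consider the compact sets
$$
\Sigma_n=\bigl\{(r(s_1),\dots,r(s_n)):0\le s_1\le\dots\le s_n\le\pi\bigr\}\subset\R^n.
$$
We claim that every stochastic totally non-negative $n\times n$ matrix~$A$ maps $\Sigma_n$ into itself. Using Lemma~\ref{l-whitney} and normalising the rows, we may assume that $A$ is totally positive. Write $A=F_L\cdots F_1$, with elementary factors as in Section~\ref{s4.1}. Let $D_l$ be the diagonal matrix of the row sums of $F_l\cdots F_1$, so that $D_0=D_L=\Id$. Then $A$ is the product of the stochastic matrices $D_l^{-1}F_lD_{l-1}$. Each of them is the identity, or replaces one coordinate of a vector by a convex combination of that coordinate and a neighbouring one. By the intermediate value theorem, such a combination of $r(s_i)$ and $r(s_{i\pm1})$ equals $r(s_i')$ for some $s_i'$ between $s_i$ and~$s_{i\pm1}$. This proves the claim.

Now fix $x_1'<\dots<x_k'$ in~$\Omega$. For $n\ge k$, complete the $k\times n$ matrix $[\widetilde Pb_j(x_i')]$ to a square one by repeating its last row. The result is stochastic, and it is totally non-negative by~\eqref{CB}. We apply it to $r(\Xi_n)\in\Sigma_n$, keep the first $k$ coordinates, and let $n\to\infty$. This gives $(\widetilde Pr(x_1'),\dots,\widetilde Pr(x_k'))\in\Sigma_k$. Hence the requirements that $\theta$ be non-decreasing and that $\widetilde Pr=r\circ\theta$ can be met on any finite subset of~$\Omega$. They define closed subsets of the compact space~$\Omega^\Omega$, and so they can be met on all of~$\Omega$.
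\end{proof}

\begin{remark}
Attainability cannot be tested on pairs. Let $d=1$ and $\nu=\frac12$, and consider the states
$$
(u_1,u_2,u_3)=(0,-1,-2),\qquad(\hat u_1,\hat u_2,\hat u_3)=\bigl(0,-\tfrac12,-1-\tfrac14\sin3x\bigr).
$$
For $i<j$, the function $u_i-u_j$ is constant, and $0<\hat u_i-\hat u_j<u_i-u_j$. By Theorem~\ref{t-pair}, each pair is attainable. The Hopf--Cole transforms of the initial states are $1,e^x,e^{2x}$. If the triple were attainable, then~\eqref{CB} and~\eqref{adm} would give $\det[\HH_\nu\hat u_j(x_i)]\ge0$ for $x_1<x_2<x_3$. This means that $\HH_\nu\hat u_3$ is a convex function of $\HH_\nu\hat u_2=e^{x/2}$, that is, $-\hat u_3'+\hat u_3^2+\frac12\hat u_3\ge0$. But this expression equals $-\frac14$ at $x=\pi/3$.
\end{remark}

\begin{remark}
Theorem~\ref{t-main} identifies the support of the stochastic flow. Let $d=1$, $h=0$, and $\eta=\p_t\beta$, where $\beta$ is a non-degenerate Wiener process in~$E$. Fix $\nu>0$ and a compact set $\KK\subset L^2$. By the Lipschitz estimate in the relaxation norm~\cite[Section~1.2]{S}, the map $\beta\mapsto\RR_T^\nu(\cdot,\p_t\beta)\in C(\KK,L^2)$ extends continuously from smooth paths to all the continuous paths starting from zero. The Wiener measure has full support in this space of paths. Hence the support of the law of the time-$T$ map is the set of all continuous $\nu$-admissible maps $\KK\to L^2$.
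\end{remark}

\section{Exact controllability of finite-dimensional functionals}
\label{s3}
Let $\Lambda\subset(0,\infty)$ and $\KK\subset\Lambda\times\IL$ be compact sets, and let $F:C(\KK,\IL)\to\R^N$ be a continuous function. Thus, $F$ may involve many initial states and many viscosities. For a map defined on $\Lambda\times\IL$, we write $F(\varPhi)$ instead of $F(\varPhi|_\KK)$.

\begin{definition}
A continuous map $\widehat\varPhi:\Lambda\times\IL\to\IL$ is a \emph{regular point for~$F$} if there are a closed ball $Y\subset\R^N$ of positive radius, centred at $\hat y=F(\widehat\varPhi)$, and a continuous map $\varPhi:Y\times\Lambda\times\IL\to\IL$ with the following properties: every map $\varPhi(y,\nu,\cdot)$ is $\nu$-admissible, and
$$
\varPhi(\hat y,\cdot,\cdot)=\widehat\varPhi,\qquad F\bigl(\varPhi(y,\cdot,\cdot)\bigr)=y\quad\mbox{for $y\in Y$}.
$$
\end{definition}

\begin{theorem}\label{t-exact}
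Let $\widehat\varPhi$ be a regular point for~$F$. Then for any $\e>0$ there is $\eta\in C_0^\infty(J_T,E)$ such that the map $\varPhi_\eta(\nu,u)=\RR_T^\nu(u,h+\eta)$ satisfies
$$
\sup_\KK\|\varPhi_\eta-\widehat\varPhi\|<\e,\qquad F(\varPhi_\eta)=F(\widehat\varPhi).
$$
\end{theorem}

\begin{proof}
We follow~\cite[Section~3.2]{S}. Write $\varPhi^y=\varPhi(y,\cdot,\cdot)|_\KK$. Reducing the radius~$r$ of~$Y$, we can assume that $\sup_\KK\|\varPhi^y-\widehat\varPhi\|<\e/2$ for $y\in Y$. The set $\{\varPhi^y:y\in Y\}$ is compact in $C(\KK,\IL)$. Hence there is $\delta\in(0,\e/2)$ such that $|F(\varPhi')-y|\le r$ whenever $\varPhi'\in C(\KK,\IL)$ is within distance~$\delta$ of~$\varPhi^y$.

Theorem~\ref{t-unif} provides a continuous map $\varPsi:Y\to L^1(J_T,E)$, with range in $C_0^\infty(J_T,E)$, such that $\sup_\KK\|\varPhi_{\varPsi(y)}-\varPhi^y\|<\delta$ for all $y\in Y$. Then $y\mapsto\hat y+y-F(\varPhi_{\varPsi(y)})$ is a continuous map of~$Y$ into itself. By the Brouwer theorem, it has a fixed point~$\bar y$. The control $\eta=\varPsi(\bar y)$ has both required properties.
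\end{proof}

If $\KK$ contains one initial state for each viscosity, then $C(\KK,\IL)$ can be identified with $C(\Lambda,\IL)$. One can then take maps~$\varPhi$ independent of~$u$, for which admissibility is automatic. For example, let $\nu_1,\dots,\nu_k$ be distinct positive numbers, let $u_i,\hat u_i\in\IL$ be arbitrary, and let $\mathsf P$ be a continuous projection of finite rank in~$\IL$. Then there is a single control $\eta\in C_0^\infty(J_T,E)$ such that
$$
\|\RR_T^{\nu_i}(u_i,h+\eta)-\hat u_i\|<\e,\qquad\mathsf P\,\RR_T^{\nu_i}(u_i,h+\eta)=\mathsf P\hat u_i,\qquad i=1,\dots,k.
$$
When $d=1$ and both $\Lambda$ and~$\KK$ are points, Theorem~\ref{t-exact} reduces to~\cite[Theorem~3.3]{S}.

\section{Appendix}
\subsection{Totally positive matrices}
\label{s4.1}
The \emph{elementary} $n\times n$ matrices are those of the form $\Id+aE_{ij}$ with $|i-j|=1$, or $\Id+(a-1)E_{ii}$, where $a>0$. We use the Loewner--Whitney theorem~\cite{W,L} in the following form; see~\cite{FZ}.

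\medskip
{\it For every~$n$, there are $n^2$ one-parameter families $F_1(a),\dots,F_{n^2}(a)$ of the above types such that $(a_1,\dots,a_{n^2})\mapsto F_{n^2}(a_{n^2})\cdots F_1(a_1)$ is a bijection from $(0,\infty)^{n^2}$ onto the set of totally positive $n\times n$ matrices.}

\medskip\noindent
The inverse map is continuous, by the invariance of domain. We also need Whitney's density theorem~\cite{W}, with an approximation that depends continuously on the matrix. The classical proof provides it.

\begin{lemma}\label{l-whitney}
There are affine maps $\Theta_\e$, $0<\e<1$, of the space of $n\times n$ matrices that take totally non-negative matrices to totally positive ones and converge to the identity as $\e\to0$, uniformly on bounded sets.
\end{lemma}

\begin{proof}
The Gaussian matrix $K_\e=[\e^{(i-j)^2}]$ is totally positive (see~\cite{K}) and tends to~$\Id$ as $\e\to0$. Set $\Upsilon(A)=K_\e AK_\e+\e E_{11}$. Let $A$ be totally non-negative of rank~$k$. By the Cauchy--Binet formula, $K_\e AK_\e$ is totally non-negative, and all its minors of order at most~$k$ are positive. Adding $\e E_{11}$ changes only the minors that contain the entry $(1,1)$, and increases each of them by $\e$ times the complementary minor of that entry. Hence $\Upsilon(A)$ is totally non-negative. Its rank is at least $k+1$ if $k<n$, and it is totally positive if $k=n$. We can therefore take $\Theta_\e=\Upsilon^{n+1}$.
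\end{proof}

\subsection{Approximate selections}
The next lemma is Cellina's approximate selection theorem~\cite{C}, with the additional requirement of admissibility.

\begin{lemma}\label{l-select}
Let $(Z,d_Z)$ be a compact metric space, and let $\sS$ be a compact set of pairs $(z,A)$, where $z\in Z$ and $A$ is an admissible stochastic square matrix of a fixed size. Suppose that all the fibres $\sS(z)$ are non-empty and convex. Then for any $\delta>0$ there is a continuous function~$B$ on~$Z$, with admissible values, such that for any $z\in Z$ one can find $(z',A)\in\sS$ with $d_Z(z,z')\le\delta$ and $|B(z)-A|_\infty\le\delta$.
\end{lemma}

\begin{proof}
Let $0<\gamma\le\delta/2$. Since $\sS$ is compact, for each~$z$ there is $r(z)\in(0,\gamma)$ such that $\sS(z')$ lies in the $\gamma$-neighbourhood of~$\sS(z)$ whenever $d_Z(z,z')<2r(z)$. Cover~$Z$ by finitely many open balls with centres~$z_i$ and radii~$r(z_i)$. Take a subordinate partition of unity~$\{\lambda_i\}$ and matrices $A_i\in\sS(z_i)$, and set $B_0=\sum_i\lambda_iA_i$.

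Given~$z$, choose among the indices with $\lambda_i(z)>0$ an index~$j$ with the largest radius. For all these indices, $d_Z(z_i,z_j)<2r(z_j)$. Hence $B_0(z)$ lies in the $\gamma$-neighbourhood of~$\sS(z_j)$, which is convex. Also, $d_Z(z,z_j)<\gamma$. For $d\ge2$, we can take $B=B_0$.

For $d=1$, first choose~$\e$ such that $|\Theta_\e(A)-A|_\infty\le\delta/2$ for all stochastic matrices~$A$. The totally positive matrices form an open set, and the stochastic totally non-negative matrices form a compact set. Thus, for small~$\gamma$, the map $\Theta_\e$ takes the $\gamma$-neighbourhood of the second set into the first. With this~$\gamma$, the function $B=\Theta_\e\circ B_0$ has the required properties.
\end{proof}

\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{99}

\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev, \emph{Ensemble controllability by Lie algebraic methods}, ESAIM Control Optim. Calc. Var. \textbf{22} (2016), 921--938.

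\bibitem{AS05} A.~Agrachev and A.~Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. \textbf{7} (2005), 108--152.

\bibitem{AS06} A.~Agrachev and A.~Sarychev, \emph{Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing}, Comm. Math. Phys. \textbf{265} (2006), 673--697.

\bibitem{AS20} A.~Agrachev and A.~Sarychev, \emph{Control in the spaces of ensembles of points}, SIAM J. Control Optim. \textbf{58} (2020), 1579--1596.

\bibitem{BCR} K.~Beauchard, J.-M.~Coron, and P.~Rouchon, \emph{Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations}, Comm. Math. Phys. \textbf{296} (2010), 525--557.

\bibitem{BP} K.~Beauchard and E.~Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

\bibitem{C} A.~Cellina, \emph{Approximation of set valued functions and fixed point theorems}, Ann. Mat. Pura Appl. \textbf{82} (1969), 17--24.

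\bibitem{DN} A.~Duca and V.~Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, arXiv:2101.12103.

\bibitem{DPU} A.~Duca, E.~Pozzoli, and C.~Urbani, \emph{On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories}, arXiv:2407.10521.

\bibitem{FZ} S.~Fomin and A.~Zelevinsky, \emph{Total positivity: tests and parametrizations}, Math. Intelligencer \textbf{22} (2000), no.~1, 23--33.

\bibitem{FS} H.~Frydman and B.~Singer, \emph{Total positivity and the embedding problem for Markov chains}, Math. Proc. Cambridge Philos. Soc. \textbf{86} (1979), 339--344.

\bibitem{GHM} N.~Glatt-Holtz, D.~Herzog, and J.~Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, arXiv:1706.01997.

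\bibitem{K} S.~Karlin, \emph{Total Positivity}, Vol.~I, Stanford University Press, Stanford, 1968.

\bibitem{KM} S.~Karlin and J.~McGregor, \emph{Coincidence probabilities}, Pacific J. Math. \textbf{9} (1959), 1141--1164.

\bibitem{LK} J.-S.~Li and N.~Khaneja, \emph{Ensemble control of Bloch equations}, IEEE Trans. Automat. Control \textbf{54} (2009), 528--536.

\bibitem{L} C.~Loewner, \emph{On totally positive matrices}, Math. Z. \textbf{63} (1955), 338--340.

\bibitem{N} V.~Nersesyan, \emph{Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension}, arXiv:1901.04890.

\bibitem{S} A.~Shirikyan, \emph{Control theory for the Burgers equation: Agrachev--Sarychev approach}, arXiv:1712.09807.

\bibitem{W} A.~M.~Whitney, \emph{A reduction theorem for totally positive matrices}, J. Analyse Math. \textbf{2} (1952), 88--92.

\end{thebibliography}
\end{document}
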